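# A sharp condition on the range of a random sieve dimension in quasi-Bayesian instrumental regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao and Jiang (2011) give the sieve dimension of a quasi-posterior a uniform prior on $\{1,\dots,Q_n\}$, and prove consistency when the cap $Q_n$ grows slowly, at a rate set by the ill-posedness. We determine how far this restriction can be relaxed in point-identified nonparametric instrumental regression with normal coefficient priors of fixed variance. We keep their link and Lipschitz conditions, and assume a regular basis and a design density bounded away from zero and infinity. The number $K_n$ of instrument cells is $o(n)$ and at least a power of $n$. For a uniform regressor and the cosine basis, we find a condition on $(Q_n,K_n)$ that is necessary and sufficient for consistency throughout a mildly or severely ill-posed class. Small and large caps can both succeed while intermediate caps fail. With enough cells no cap is needed: the flat prior on all positive integers gives a consistent posterior for every degree of ill-posedness. For a scalar instrument this happens exactly when $K_n$ is at least of order $n^{1/3}(\log n)^{2/3}$.

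## 1. Introduction

Let $(Y_i,X_i,W_i)$, $i\le n$, be independent draws from the nonparametric instrumental variable (NPIV) model
$$
Y=g_0(X)+\varepsilon,\qquad E(\varepsilon\mid W)=0,
$$
with $W\in[0,1]^d$. Liao and Jiang (2011), hereafter LJ, cut $[0,1]^d$ into $K_n=k_n^d$ cubes and build a limited information likelihood from one moment per cube. They expand $g_0$ in $q$ basis functions and put a prior on the coefficients. In their Section 5, $q$ is itself random and uniform on $\{1,\dots,Q_n\}$.

A random $q$ is meant to let the data choose the amount of regularization. In LJ, however, the cap has to regularize on its own. Let $\tau_j\downarrow0$ measure the squared strength of the instrument for the $j$th basis function. For normal priors, their Theorems 4.4 and 5.1 require
$$
Q_n\Big(\frac{k_n^{3d/2}}{\sqrt n}+\frac1{k_n}\Big)^{1/3}=o(\tau_{Q_n}).\tag{1.1}
$$
This condition involves the unknown $\tau_j$ and forces $K_n=o(n^{1/3})$. LJ regard some dependence of the tuning on the true model as unavoidable. We ask which caps actually give consistency. The following case of Corollary 3.1 shows the form of the answer.

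**Example 1.1 (Scalar instrument).** Take a uniform regressor, the cosine basis, $d=1$ and $\tau_j=j^{-2}$. Let $K_n\asymp n^{1/5}$, the best choice in (1.1), and let $Q_n\asymp n^\theta$. Then (1.1) allows $\theta<1/45$. Under the assumptions of Section 2:

- if the sieve error of $g_0$ is $O(q^{-1})$, consistency holds throughout the class exactly when $\theta<2/15$;
- if it is $O(q^{-3/2})$, consistency holds throughout the class exactly when $\theta<2/15$ or $\theta>4/25$, including $Q_n=\infty$.

The closest later work is Kato (2013), who obtains minimax contraction rates with a deterministic sieve dimension and names its Bayesian selection as an open topic. Wang, Zhou and Zhu (2022) and Kankanala (2025) regularize quasi-posteriors through Gaussian process priors. For inverse problems with a known operator, Ray (2013) treats a random dimension whose prior decays exponentially. Chen, Christensen and Kankanala (2025) choose the dimension of a frequentist NPIV estimator below a limit computed from the estimated ill-posedness. These papers give convergence rates, which we do not. To our knowledge, no earlier NPIV result allows a flat prior on an unbounded range of dimensions or gives a necessary condition on that range.

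Our main result, Theorem 3.2, is a lower bound together with a matching sufficient condition. The lower bound constructs a law in which binning makes a low-dimensional function imitate a high-order term of $g_0$. The posterior then prefers the imitation. The example is in the spirit of Seidman's (1980) nonconvergent least squares projections, but here the operator satisfies a two-sided link condition, and the instability comes from the cells.

The sufficient condition rests on the sampling noise in the estimated first stage. That this noise contributes to a criterion with many moments is well known [Bekker (1994), Han and Phillips (2006)]. We show that it charges about $\frac12\log K_n$ or more per dimension, however weak the instrument is. Reaching the exact threshold requires a smallest-eigenvalue bound in dimension $MK_n/\log K_n$ for arbitrary fixed $M$, just beyond the range of the matrix Chernoff inequality.

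Section 2 defines the posterior and lists the assumptions. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Appendix.

We write $a_n\asymp b_n$ when $a_n/b_n$ is bounded away from zero and infinity. The norm of $L^2(X)$ or $L^2(W)$ is $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm. Positive constants $c,C$ may change between occurrences and may depend on the law of the data. We often drop the subscript $n$.

## 2. The quasi-posterior with a random sieve dimension

### 2.1. Likelihood and prior

Fix the law of $X$ and an orthonormal basis $\phi_1,\phi_2,\dots$ of $L^2(X)$. Let $\mathcal H_q$ be the span of the first $q$ elements and $P_q$ the projection onto it. We identify $g_b=\sum_{j\le q}b_j\phi_j$ with $b\in\mathbb R^q$.

Let $R_1,\dots,R_K$ be the cubes of side $1/k$, and let $N_s$ count the observations with $W_i\in R_s$. Define vectors indexed by the nonempty cells:
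$$
y_s=N_s^{-1/2}\sum_{W_i\in R_s}Y_i,\qquad (Ag)_s=N_s^{-1/2}\sum_{W_i\in R_s}g(X_i).
$$
The feasible likelihood (3.5) of LJ is
$$
L(g)=\exp\big(-|y-Ag|^2/2\big).
$$
Let $\pi_q=N(0,\sigma^2I_q)$, with $\sigma^2>0$ fixed. The posterior is
$$
P(q,db\mid\text{data})\propto L(g_b)\,\pi_q(db),\qquad 1\le q\le Q_n .
$$
The value $Q_n=\infty$ means the flat prior on all positive integers. Lemma A.4 shows that the posterior is then proper with probability tending to one. We call the posterior *consistent* if $P(\|g_b-g_0\|>\delta\mid\text{data})\to^p0$ for every $\delta>0$.

### 2.2. Assumptions

Write $Tg=E(g(X)\mid W)$. The first two assumptions concern the procedure and are in force throughout.

**Assumption 2.1.** The sequences $k_n$ and $Q_n$ are deterministic, $Q_n\to\infty$, $K_n=o(n)$ and $\log n=O(\log K_n)$.

**Assumption 2.2.** For all $x$ and $q$, $\ cq\le\sum_{j\le q}\phi_j(x)^2\le Cq$.

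When $X$ is uniform on $[0,1]$, the cosine basis $\phi_1=1$, $\phi_j=\sqrt2\cos(\pi(j-1)x)$ satisfies Assumption 2.2, because $\max(\cos^2t,\cos^22t)\ge1/4$.

**Assumption 2.3.**

(i) The density $f_W$ of $W$ is bounded away from zero and infinity. So is the density $f(x,w)$ of $(X,W)$ with respect to the product of its marginals.

(ii) $\sup_wE(Y^2\mid W=w)<\infty$.

(iii) The functions $E(Y\mid W=\cdot)$ and $T\phi_j$, $j\ge1$, have a common Lipschitz constant.

**Assumption 2.4.** For positive nonincreasing sequences $\tau_j\to0$ and $\eta_j\to0$, and all $q$:

(i) $\|g_0-P_qg_0\|\le C\eta_q$;

(ii) $\|Tg\|^2\ge c\sum_j\tau_j\langle g,\phi_j\rangle^2$ for every $g\in L^2(X)$;

(iii) $\|T(g_0-P_qg_0)\|^2\le C\sum_{j>q}\tau_j\langle g_0,\phi_j\rangle^2$.

Assumption 2.4 corresponds to Assumptions 4.3 and 4.5 of LJ, with $\tau_j=\varphi(\eta_j^2)$ in their notation. Part (ii) makes $T$ injective, so $g_0$ is point identified, as in their normal-prior theorem. Assumption 2.2 and the two-sided bound on $f$ are additional to theirs.

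Let $\mathcal P(\tau,\eta)$ be the class of NPIV laws that satisfy Assumptions 2.3 and 2.4.

## 3. Posterior consistency and inconsistency

### 3.1. Sufficient conditions

**Theorem 3.1 (Posterior consistency).** *Under Assumptions 2.1–2.4, the posterior is consistent if either of the following holds:*

(A) $\sum_{j\le Q_n}\tau_j^{-1}=o(k_n^2)$;

(B) *there are integers $q_n\le Q_n$ with $q_n\to\infty$, $q_n\log n=o(K_n)$ and $n\tau_{q_n+1}\eta_{q_n}^2=o(K_n)$.*

*The same is true along any subsequence.*

**Remark 3.1.** (1) Condition (1.1) implies $\sum_{j\le Q}\tau_j^{-1}=o(k^{1/3})$, so (A) is much weaker. Condition (B) places no upper limit on the cap.

(2) The noise in $A$ is essential when $Q=\infty$. Suppose $(Ag)_s$ were replaced by $N_s^{1/2}E(g(X)\mid W\in R_s)$, as one might do if the first stage were known. Then $\sum_j|A\phi_j|^2<\infty$, and Jensen's inequality bounds $\int L\,d\pi_q$ away from zero uniformly in $q$. The posterior would be improper.

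### 3.2. The lower bound

We consider the two types of ill-posedness studied by LJ:

1. *mild*: $\tau_j=j^{-2a}$, with $a>1/2$ and $a\ge1/d$;
2. *severe*: $\tau_j=\exp(-j^\gamma)$, with $\gamma>0$.

For other values of $a$ the class is empty, by Lemma A.1. Define the effective cap
$$
Q_n^*=\min\{Q_n,\lceil K_n/\log K_n\rceil\}.
$$

**Theorem 3.2 (Necessary and sufficient condition).** *Let $X$ be uniform on $[0,1]$, use the cosine basis, and let Assumption 2.1 hold. Let $\tau$ be mild or severe, and suppose $\eta_j\le C\eta_{2j}$. The posterior is consistent at every law in $\mathcal P(\tau,\eta)$ if and only if*
$$
\min\Big\{\frac1{k_n^2}\sum_{j\le Q_n}\frac1{\tau_j},\ \ \frac n{K_n}\,\tau_{Q_n^*+1}\,\eta_{Q_n^*}^2\Big\}\longrightarrow0.\tag{3.1}
$$
*If (3.1) fails, there is a law in $\mathcal P(\tau,\eta)$ under which, for infinitely many $n$,*
$$
P(\|g_b-g_0\|\le1/2\mid\text{data})\le e^{-cK_n}
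$$
*with probability at least $1/2$.*

**Remark 3.2.** The law depends on the tuning sequences but not on $n$. Under it, $W$ is uniform, $f$ is continuous with values in $[1/2,3/2]$, and $Y-E(Y\mid W)$ is standard normal. It has $\|Tg\|^2\asymp\sum_j\tau_j\langle g,\phi_j\rangle^2$ and satisfies all of Assumptions 4.1–4.5 of LJ.

### 3.3. Choice of tuning parameters

**Corollary 3.1 (Polynomially many cells).** *In the setting of Theorem 3.2, let $\eta_j=j^{-v}$ with $v>0$, and let $k_n\asymp n^\beta$ with $0<d\beta<1$.*

(i) *In the mild case, let $Q_n\asymp n^\theta$ with $0<\theta\le\infty$. Consistency holds throughout $\mathcal P(\tau,\eta)$ if and only if*
$$
\theta<\frac{2\beta}{2a+1}\qquad\text{or}\qquad\min(\theta,d\beta)>\frac{1-d\beta}{2a+2v}.
$$

(ii) *In the severe case, let $Q_n=\lceil(\theta\log n)^{1/\gamma}\rceil$ with $0<\theta\le\infty$. Consistency holds throughout the class if $\theta<2\beta$ or $\theta>1-d\beta$. It fails at some law if $2\beta<\theta<1-d\beta$.*

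In the mild case, (1.1) allows at most $\theta<\beta/\{3(2a+1)\}$, one sixth of the first threshold. In the severe case, Corollary 4.3 of LJ asks for $Q_n=o((\log n)^{1/\gamma})$. Their range has $d\beta<1/3$, so the interval of failure in (ii) is nonempty, and their $o$ cannot be replaced by $O$. Every cap of larger order succeeds again, by (B).

**Corollary 3.2 (No cap).** *Let Assumptions 2.1 and 2.2 hold, and let $K_n/\log K_n\le Q_n\le\infty$. The posterior is consistent at every law satisfying Assumptions 2.3 and 2.4, whatever $\tau$ and $\eta$ are, provided that for large $n$*
$$
K_n\ge c\,n^{1/3}(\log n)^{2/3}\quad(d=1),\qquad K_n\ge c\,(n\log n)^{1/2}\quad(d\ge2).
$$
*For a uniform regressor and the cosine basis, the condition for $d=1$ is also necessary. In that setting with $d\ge2$, the conclusion fails if $K_n=O(n^{b})$ for some $b<1/2$.*

For example, $K_n\asymp n^{2/3}$ and $Q_n=\infty$ give consistency with no knowledge of the smoothness or the ill-posedness.

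## 4. Conclusion and discussion

Under our assumptions, ill-posedness alone does not require a cap on the random sieve dimension. A small cap works because it admits only functions whose images under $T$ are resolved by the cells. A large cap works when the posterior can afford enough terms to fit the moments down to their noise level. For the mild and severe classes, Theorem 3.2 shows that consistency throughout the class arises in no other way.

The results concern normal coefficient priors and point identification. We have not treated the truncated and thin-tail priors of LJ, partial identification, or contraction rates. For $d\ge2$, we have shown that the power of $n$ in Corollary 3.2 is sharp, but not the logarithm.

## Appendix A: Proof of Theorem 3.1

Let $E_s$ denote expectation given $W\in R_s$, and let $\Pi$ be the projection of $L^2(W)$ onto the functions that are constant on each cell. The *labels* are the indices of the cells containing $W_1,\dots,W_n$. Given the labels, the observations are independent, and those in one cell are identically distributed.

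Let $A_q$ be the matrix of $A$ on $\mathcal H_q$, and let $\lambda_q$ be the smallest eigenvalue of $A_q^TA_q$. Write
$$
\phi^q=(\phi_1,\dots,\phi_q)^T,\qquad e=y-Ag_0,\qquad Z_q=\int L\,d\pi_q.
$$

Assumption 2.3 gives $c\|h\|^2\le E_sh(X)^2\le C\|h\|^2$ and $E(\varepsilon^2\mid W)\le C$. Hence
$$
E|Ah|^2\le n\|\Pi Th\|^2+CK\|h\|^2,\qquad E|e|^2\le CK.\tag{A.1}
$$
By Chebyshev's inequality, there is a deterministic $N\asymp n/K$ such that
$$
N_s\ge N\quad\text{for all but }o_p(K)\text{ cells}.\tag{A.2}
$$

**Lemma A.1.** *We have $\sum_j\tau_j<\infty$ and $\tau_q=O(q^{-\kappa})$, where $\kappa=\max(1,2/d)$.*

*Proof.* Since $f$ is bounded, $c\sum\tau_j\le\sum\|T\phi_j\|^2<\infty$. Monotonicity gives $\tau_q=O(1/q)$.

Next let $\Pi'$ be the cell projection with $k'=\lfloor(q/2)^{1/d}\rfloor$. The kernel of $\Pi'T$ in $\mathcal H_q$ has dimension at least $q/2$, and on it $\|(I-\Pi')Th\|^2\ge c\tau_q\|h\|^2$. Therefore
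$$
c\tau_qq/2\le\sum_{j\le q}\|(I-\Pi')T\phi_j\|^2\le Cq/k'^2.\qquad\square
$$

The next proof uses a resolvent potential, as in Batson, Spielman and Srivastava (2012) and Srivastava and Vershynin (2013), with a high power as in Lee and Sun (2015). The random split follows an idea of Cohen et al. (2015).

**Lemma A.2.** *If $q\log K=O(K)$, then $K/\lambda_q=O_p(1)$.*

*Proof.* Condition on the labels and discard the rows with $N_s<N$, which can only lower $\lambda_q$. By (A.2) we may assume that at least $K/2$ rows $\alpha_s\in\mathbb R^q$ remain. They are independent and satisfy $E\alpha_s\alpha_s^T\succeq cI$. Put $\Delta=K/N=o(K)$.

*Step 1: a moment bound.* For a remaining row $\alpha$, any $h\in\mathbb R^q$ and any matrix $0\preceq V\preceq\Delta^{-1}I$,
$$
E[(h^T\alpha)^2\,\alpha^TV\alpha]\le C_1\,E(h^T\alpha)^2\,\big(E\alpha^TV\alpha+q/K\big).\tag{A.3}
$$
To see this, write $\alpha=E\alpha+\xi$, where $\xi=N_s^{-1/2}\sum\xi_i$ with $\xi_i$ i.i.d. and centered, and $|\xi_i|^2\le Cq$. Bound each quadratic form at $\alpha$ by twice the sum of its values at $E\alpha$ and $\xi$. Only one of the four products has two random factors, and expanding it gives
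$$
E[(h^T\xi)^2\xi^TV\xi]\le N_s^{-1}E[(h^T\xi_1)^2\xi_1^TV\xi_1]+3E(h^T\xi)^2\,E\xi^TV\xi .
$$
Since $\xi_1^TV\xi_1/N_s\le Cq/K$, (A.3) follows. Summing (A.3) over the columns $h$ of $V^{1/2}$ shows that $x=\alpha^TV\alpha$ has $Ex^2\le C_1Ex\,(Ex+q/K)$. By Cauchy–Schwarz,
$$
E\frac x{1+x}\ge\frac{Ex}{1+C_1Ex+C_1q/K}.\tag{A.4}
$$

*Step 2: a random split.* Put each row in a set $\mathcal I$ independently with probability $1/2$. Define
$$
V_0=\Big(\Delta I+\sum_{s\in\mathcal I}\alpha_s\alpha_s^T\Big)^{-1},\qquad x_s=\alpha_s^T\Big(\Delta I+\sum_{s'\in\mathcal I\setminus\{s\}}\alpha_{s'}\alpha_{s'}^T\Big)^{-1}\alpha_s .
$$
For $s\in\mathcal I$ we have $x_s/(1+x_s)=\alpha_s^TV_0\alpha_s$, and these numbers sum to at most $q$. As $x_s$ is independent of the event $\{s\in\mathcal I\}$,
$$
E\sum_{s\notin\mathcal I}\frac{x_s}{1+x_s}\le q.
$$

Fix a large $D$. Call $s\notin\mathcal I$ *good* if the expectation of $x_s=\alpha_s^TV_0\alpha_s$, given $\mathcal I$ and its rows, is at most $Dq/K$. Since $q/K\to0$, (A.4) shows that for large $n$ the expected number of other rows outside $\mathcal I$ is at most $2K/D$. So there are at least $K/10$ good rows with probability at least $1-20/D-o(1)$. Condition on $\mathcal I$ and its rows in this event.

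Set $\varrho=2C_1(D+1)q/K$. For a good row, (A.3) gives
$$
E[\alpha_s\alpha_s^T1\{x_s\le\varrho\}]\succeq(c/2)I.\tag{A.5}
$$

*Step 3: the potential.* Starting from $V_0^{-1}$, go through the good rows and add $\alpha_s\alpha_s^T$ whenever $x_s\le\varrho$. Let $V_t\preceq V_0$ be the inverse after $t$ rows have been examined. Put $p=\lfloor1/(2\varrho)\rfloor$, so that $p\to\infty$.

An addition changes $V$ to $V'=V-uu^T$, where $u=V\alpha/(1+\alpha^TV\alpha)^{1/2}$. Let $\mu_j=u^TV^ju$ and $\mu_j'=u^TV'^ju$. Telescoping $V^j-V'^j$ gives
$$
\mu_j-\mu_j'=\sum_{i=0}^{j-1}\mu_i'\,\mu_{j-1-i}.
$$
In particular $\mu_i'\le\mu_i$. The sequence $\mu_j$ is log-convex, so each summand is at most $\mu_{-1}\mu_j\le\varrho\mu_j$. Hence $\mu_{p-1}'\ge\mu_{p-1}/2$. Convexity of $V\mapsto\operatorname{tr}V^p$ now yields
$$
\operatorname{tr}V'^p\le\operatorname{tr}V^p-p\mu_{p-1}'\le\operatorname{tr}V^p-\tfrac p4\,\alpha^TV^{p+1}\alpha .
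$$

Let $F_t=E\operatorname{tr}V_t^p$. By (A.5), the bound $\operatorname{tr}V^{p+1}\ge q^{-1/p}(\operatorname{tr}V^p)^{1+1/p}$ and Jensen's inequality,
$$
F_{t+1}\le F_t-cp\,q^{-1/p}F_t^{1+1/p},\qquad\text{so}\qquad F_{t+1}^{-1/p}\ge F_t^{-1/p}+cq^{-1/p}.
$$
Our hypothesis gives $(\log q)/p=O(1)$. After the last step, therefore, $F_t^{-1/p}\ge c_DK$ for some $c_D>0$. By Markov's inequality, $\lambda_q+\Delta\ge c_DK/2$ with conditional probability at least $1-2^{-p}$. Since $\Delta=o(K)$ and $D$ is arbitrary, the lemma follows. $\square$

**Lemma A.3.** *If $q\log K=O(K)$, the projection of $e$ onto the column space of $A_q$ has squared length $o_p(K)$.*

*Proof.* For any decomposition $e=e_1+e_2$, the projection has length at most $|e_1|+\lambda_q^{-1/2}|A_q^Te_2|$. By Lemma A.2 it suffices to find, for each $\delta>0$, a decomposition with $|e_1|^2=o_p(K)$ and $|A_q^Te_2|\le(\delta+o_p(1))K$.

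Condition on the labels. Write $A_q=\bar A+\Xi$, where $\bar A$ is the conditional mean, and let $H$ project onto the column space of $\bar A$. The entries of $e$ are independent and centered with bounded variance, so $E|He|^2\le Cq$. If $\xi_s$ are the rows of $\Xi$, then
$$
A_q^T(I-H)e=\sum_{s,s'}(I-H)_{ss'}\,\xi_se_{s'} .
$$

The mean of this sum is $\sum_s(1-H_{ss})\Gamma_s$, where $\Gamma_s=E_s[\phi^q(X)\varepsilon]$ has $|\Gamma_s|\le C$. The term $(s,s')$ is uncorrelated with all other terms except $(s',s)$. Also $E|\xi_se_{s'}|^2\le Cq$, by independence when $s\ne s'$ and by the expansion used for (A.3) when $s=s'$. The total variance is thus $O(qK)$. Using $\operatorname{tr}H\le q$, and (A.2) to restore the empty cells, we get
$$
A_q^T(I-H)e=\sum_{s=1}^K\Gamma_s+o_p(K).\tag{A.6}
$$

Let $w_K$ equal $1/\{KP(W\in R_s)\}$ on $R_s$. Then $K^{-1}\sum_s\Gamma_s$ is the coefficient vector of $P_qE[\varepsilon w_K(W)\mid X]$. Since $w_K\to1/f_W$ in $L^2(W)$, this conditional expectation converges in $L^2(X)$ to $\Gamma=E[\varepsilon/f_W(W)\mid X]$.

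As $T$ is injective, $T^*$ has dense range. Choose a continuous $\psi$ with $\|\Gamma-T^*\psi\|\le\delta$, and define $e_3$ by $(e_3)_s=(K/n)N_s^{1/2}E_s\psi(W)$. Then $|e_3|^2=O(K^2/n)=o(K)$, and
$$
K^{-1}A_q^Te_3=\frac1n\sum_i\phi^q(X_i)\,(\Pi\psi)(W_i).
$$
The right side is within $O_p(\sqrt{q/n})+o(1)$ of the coefficient vector of $P_qT^*\psi$. By (A.6), $e_1=He+e_3$ gives the required decomposition. $\square$

**Lemma A.4.** (i) *If $q\le n$, $g^*\in\mathcal H_q$ and $\|g^*\|=O(1)$, then $Z_q\ge L(g^*)e^{-Cq\log n}$.*

(ii) *For fixed $M>0$ and $\bar q=\lceil MK/\log K\rceil$, we have $\sum_{q\ge\bar q}Z_q\le e^{-MK/3}$ with probability tending to one.*

*Proof.* (i) Integrate over the cube of half-width $n^{-2}$ centered at $g^*$. There the prior density is at least $e^{-Cq}$, and $|A(g-g^*)|^2\le Cnq\|g-g^*\|^2\le C$. The term of $\log L(g)$ that is linear in $g-g^*$ averages to zero over the cube. Jensen's inequality gives the bound.

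(ii) Gaussian integration gives
$$
Z_q\le\det(I+\sigma^2A_qA_q^T)^{-1/2},
$$
and the right side is nonincreasing in $q$. By Lemma A.2, all $q\ge\bar q$ therefore satisfy
$$
Z_q\le(\sigma^2\lambda_{\bar q})^{-\bar q/2}\le\exp\{-(\tfrac12-o_p(1))MK\}.
$$
Since $\log n=o(K)$, this handles the terms with $q<n^3$.

For larger $q$, let $\Phi_q=(\phi_j(X_i))_{i\le n,j\le q}$. The diagonal entries of $\Phi_q\Phi_q^T$ are at least $cq$. Its off-diagonal part has expected squared Frobenius norm at most $n^2q$. So $\Phi_q\Phi_q^T\succeq(cq/2)I$ except with probability $Cn^2/q$. A union bound over $q=2^tn^3$, $t\ge0$, and monotonicity give $\Phi_q\Phi_q^T\succeq(cq/4)I$ for all $q\ge n^3$, with probability $1-O(1/n)$.

Now $A_q$ is $\Phi_q$ multiplied on the left by a matrix with orthonormal rows. By (A.2) it has at least $K/2$ rows with probability tending to one. Thus, for large $n$,
$$
\sum_{q\ge n^3}Z_q\le\sum_{q\ge n^3}(cq)^{-K/4}\le n^{-K/2}.\qquad\square
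$$

*Proof of Theorem 3.1.* Let $q^*\le\bar q\le n$ and $q^*\le Q$. Put $g^*=P_{q^*}g_0$ and $r=y-Ag^*$, and let $\bar r$ be the projection of $r$ onto the column space of $A_{\bar q}$. For $g\in\mathcal H_{\bar q}$,
$$
|y-Ag|^2-|r|^2\ge\tfrac12|A(g-g^*)|^2-2|\bar r|^2 .
$$
With Lemma A.4(i), this gives
$$
P(q\le\bar q,\ \|g_b-g^*\|>\delta\mid\text{data})\le\bar q\exp\{-\lambda_{\bar q}\delta^2/4+|\bar r|^2+Cq^*\log n\}.\tag{A.7}
$$
In both cases below $q^*\to\infty$, so $g^*\to g_0$.

*Case (B).* Take $q^*=q_n$ and $\bar q=\lceil MK/\log K\rceil$. By (A.1) and Assumption 2.4,
$$
|r-e|^2=O_p(n\tau_{q_n+1}\eta_{q_n}^2+K\eta_{q_n}^2)=o_p(K).
$$
Lemma A.3 gives $|\bar r|^2=o_p(K)$. By Lemma A.2, (A.7) is then $o_p(1)$ for each fixed $M$.

By Lemma A.4, with probability tending to one,
$$
P(q>\bar q\mid\text{data})\le\exp\{-MK/3+|r|^2/2+o(K)\}.
$$
Here $|r|^2=O_p(K)$ does not depend on $M$. Taking $M$ large proves consistency.

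*Case (A).* Lemma A.1 and (A) give $Q^{1+\kappa}=O(k^2)$, so $Q=O(K^{2/3})$ and $Q\log n=o(K)$. Along a subsequence with $n\tau_Q=O(K)$, condition (B) holds with $q_n=Q$. We may therefore assume $n\tau_Q/K\to\infty$.

Take $q^*=\bar q=Q$. By (A.1), $|r|^2=o_p(n\tau_Q)$. In view of (A.7), it remains to show that $\lambda_Q\ge cn\tau_Q$ with probability tending to one.

For $h=\sum_{j\le Q}h_j\phi_j$, the Lipschitz condition and (A) give
$$
\|(I-\Pi)Th\|\le\frac Ck\sum_j|h_j|\le\frac Ck\Big(\sum_{j\le Q}\tau_j^{-1}\Big)^{1/2}\Big(\sum_j\tau_jh_j^2\Big)^{1/2}\le o(1)\|Th\| .
$$
Thus $u=\Pi Th$ satisfies $\|u\|^2\ge c\tau_Q\|h\|^2$. Also $\sup|u|\le C\|h\|$.

Let the vector $t(w)$ list an orthonormal basis of $\Pi T\mathcal H_Q$. The last two bounds give $\sup|t|^2\le C/\tau_Q$. Hence $n^{-1}\sum_it(W_i)t(W_i)^T-I$ has expected squared Frobenius norm at most $CQ/(n\tau_Q)\to0$.

We use the matrix Bernstein inequality [Tropp (2015), Theorem 6.1.1]. Let $S_i$ be independent centered $Q\times Q$ matrices of operator norm at most $b_1$, and let $\sum ES_iS_i^T$ and $\sum ES_i^TS_i$ have norm at most $b_2$. Then the expected norm of $\sum S_i$ is at most $(2b_2\log2Q)^{1/2}+(b_1/3)\log2Q$.

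For the centered matrices $t(W_i)\phi^Q(X_i)^T$ we can take $b_1=C(Q/\tau_Q)^{1/2}$ and $b_2=CnQ$. Their average therefore has norm $o_p(\tau_Q^{1/2})$. With probability tending to one, for all $h\in\mathcal H_Q$,
$$
\frac n2\|u\|^2\le\sum_iu(W_i)h(X_i)\le|Ah|\Big(\sum_iu(W_i)^2\Big)^{1/2}\le|Ah|\sqrt{2n}\,\|u\| .
$$
The middle inequality holds because $u$ is constant on cells. So $|Ah|^2\ge cn\tau_Q\|h\|^2$, as required. $\square$

## Appendix B: Proof of Theorem 3.2

### B.1. Sufficiency

Passing to subsequences, we may assume that one of the two terms in (3.1) tends to zero. If it is the first, (A) holds. Suppose it is the second.

In the mild case, take $q_n=\lceil\delta_nQ^*\rceil$. Halving the index changes $\tau$ and $\eta$ by bounded factors, so (B) holds if $\delta_n\to0$ slowly enough. In the severe case, (B) holds with $q_n=\min\{Q^*,\lceil(\log n)^{1/\gamma}\rceil\}$.

### B.2. Necessity

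Suppose both terms in (3.1) are at least $c_*>0$ for all $n$ in an infinite set $\mathcal N$. Put $\nu_j=\tau_j^{1/2}$. In the severe case set $a=1$, so that $\nu_j\le Cj^{-a}$ in both cases. Constants $M\ge1$ and $B$ will be chosen later, in that order.

*Step 1: two dimensions.* For $n\in\mathcal N$, let $m$ be the least integer with $\sum_{j\le m}\tau_j^{-1}\ge c_*k^2$. Then $m\le Q$ and $m\to\infty$. Also $m=O(k^{2/(2a+1)})$, so $m\log n=o(K)$. Let
$$
l=1+\min\{Q,\lceil MK/\log K\rceil\}.
$$
For large $n\in\mathcal N$ we have $l>m$ and, for some $c_M>0$,
$$
n\nu_l^2\eta_l^2\ge c_MK.\tag{B.1}
$$
In the mild case, (B.1) holds because $l\le(M+2)Q^*$. In the severe case, the lower bound on the second term of (3.1) forces $Q^*=O((\log n)^{1/\gamma})$, and hence $l=Q^*+1$.

Choose $n_1<n_2<\cdots$ in $\mathcal N$, and write $k_i,m_i,l_i$ for the values at $n_i$. Put $r_i=k_{i-1}+1$ and $t_i=B\eta_{l_i}$, with $k_0=0$, $l_0=n_0=1$ and $t_0=1/2$. Taking each $n_i$ large enough, we can arrange that
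$$
\begin{gathered}
l_i>m_i>2l_{i-1},\qquad k_i\ge4r_i,\qquad r_i\nu_{m_i}\le1,\qquad t_i\le t_{i-1}/2,\\
m_i^{1/2-a}(\log m_i)^{1/2}\le2^{-i},\qquad n_{i-1}\,\nu_{\lceil m_i/2\rceil}^2\le1 .
\end{gathered}\tag{B.2}
$$

*Step 2: the operator.* Let $W$ be uniform. Let $\psi_2,\psi_3,\dots$ be the normalized tensor products of the functions $\cos(\pi r w)$ whose frequency $r$ in the coordinate $w_1$ is odd, ordered by largest frequency. They are uniformly bounded, and $\psi_j$ has Lipschitz constant $O(j^{1/d})$. Define
$$
\chi_i(w)=\sqrt2\cos(2\pi k_iw_1),\qquad\omega_i(w)=\sqrt2\cos(2\pi r_iw_1).
$$
The functions $1,\psi_j,\chi_i,\omega_i$ are orthonormal. Under the reflection $w_1\mapsto1-w_1$, the $\psi_j$ change sign and the others are unchanged.

We use the random-sign bound of Salem and Zygmund (1954) in the following form. Take at most $m$ uniformly bounded functions $f_j$ on a fixed cube, with Lipschitz constants $O(m)$, and reals $b_j$. Then some choice of signs gives
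$$
\sup\Big|\sum\pm b_jf_j\Big|\le C\Big(\log m\sum b_j^2\Big)^{1/2}.
$$
This follows from Hoeffding's inequality on a grid of mesh $m^{-2}$.

Since $a>1/2$, applying the bound to dyadic blocks gives signs $s_j$ such that
$$
F_0(x,w)=\sum_{j\ge2}s_j\nu_j\phi_j(x)\psi_j(w)
$$
converges uniformly along those blocks. For $j\ge2$ define $U_0\phi_j=s_j\psi_j$ and $\Lambda\phi_j=\nu_j\phi_j$, and set $\Lambda\phi_1=0$.

Let $J_i=\{j:m_i/2<j\le m_i\}$ and $S_i=\sum_{j\in J_i}\nu_j^{-2}$. Then
$$
S_i\ge c_*k_i^2/2,\qquad S_i\ge c\,m_i^{2a+1}.\tag{B.3}
$$
Define the unit vector
$$
h_i=S_i^{-1/2}\sum_{j\in J_i}\pm\nu_j^{-1}\phi_j,
$$
with signs chosen so that $\sup|U_0h_i|\le C(\log m_i)^{1/2}$. Let $z_i$ be a unit vector in the span of $\{\phi_j:j\in J_i\}$ such that $\Lambda z_i$ is a multiple of $h_i$.

The vectors $h_i$ and $\phi_{l_i}$, $i\ge1$, are orthonormal. Define an isometry $U$ on the mean-zero functions by $Uh_i=\chi_i$, $U\phi_{l_i}=\omega_i$, and $U=U_0$ on the orthogonal complement of these vectors. Set
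$$
Tg=\langle g,1\rangle+c_0\Big\{U\Lambda g+\sum_it_i\nu_{l_i}\langle g,z_i\rangle\,\omega_i\Big\}.\tag{B.4}
$$

*Step 3: the law belongs to the class.* The kernel of $T$ is $f=1+c_0F$, where
$$
\begin{aligned}
F(x,w)=F_0(x,w)+\sum_i\big\{&(\Lambda h_i)(x)\,(\chi_i-U_0h_i)(w)\\
&+\nu_{l_i}\phi_{l_i}(x)\,(\omega_i-U_0\phi_{l_i})(w)+t_i\nu_{l_i}z_i(x)\,\omega_i(w)\big\}.
\end{aligned}
$$
By (B.3), $\sup|\Lambda h_i|\le Cm_i^{1/2-a}$. Also $\sup|z_i|\le(2m_i)^{1/2}$. By (B.2), the $i$th term is therefore bounded by $C2^{-i}$. So $F$ is continuous, with a bound that does not depend on $M$ or $B$.

Fix $c_0>0$, independent of $M$ and $B$, such that $|c_0F|\le1/2$. As $F$ integrates to zero in each variable, $f$ is a density with uniform marginals.

The sum in (B.4) has norm at most $\|\Lambda g\|/2$, because $t_i\le1/2$ and $\nu_{l_i}\le\nu_j$ on $J_i$. Hence $\|Tg\|^2\asymp\sum\tau_j\langle g,\phi_j\rangle^2$, which gives Assumption 2.4(ii) and (iii).

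Each $T\phi_j$ is a sum of at most four terms. Up to constant factors, their Lipschitz constants are bounded as follows:

- a multiple of $\psi_j$ contributes $\nu_jj^{1/d}\le C$;
- a multiple of $\chi_i$ contributes $k_iS_i^{-1/2}\le C$, by (B.3);
- a multiple of $U_0h_i$ contributes $S_i^{-1}\sum_{j'\in J_i}\nu_{j'}^{-1}j'^{1/d}\le C$;
- a multiple of $\omega_i$ contributes $\nu_{l_i}r_i\le1$.

Draw $(X,W)$ from $f$, and let
$$
g_0=\sum_it_i\phi_{l_i},\qquad Y=(Tg_0)(W)+\text{an independent }N(0,1)\text{ variable}.
$$
Then $E(Y-g_0(X)\mid W)=0$. Since $\sum t_i\le1/2$, we have $\|g_0\|\le1/2$, and $Tg_0$ is bounded and Lipschitz. Finally $\|g_0-P_qg_0\|\le2B\eta_q$. The law is in $\mathcal P(\tau,\eta)$.

*Step 4: a wrong function fits the moments.* From now on let $n=n_i$ with $i$ large, and drop the index from $m_i$ and $l_i$. Define
$$
g^\dagger=\sum_{i'<i}t_{i'}\phi_{l_{i'}}+z_i\in\mathcal H_m .
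$$
By (B.4), $T(z_i-t_i\phi_l)$ is a multiple of $\chi_i$, which averages to zero on every cell. The image under $T$ of the terms of $g_0$ with $i'>i$ has norm $O(n^{-1/2})$, by (B.2). So $n\|\Pi T(g_0-g^\dagger)\|^2=O(1)$.

By (A.1), $E|y-Ag^\dagger|^2\le C_0K$, with $C_0$ independent of $M$ and $B$. Markov's inequality and Lemma A.4(i) give, with probability at least $3/4$,
$$
\sum_{q\le Q}Z_q\ge Z_m\ge e^{-3C_0K}.\tag{B.5}
$$

*Step 5: dimensions $q\ge l$.* Let $\mathcal B=\{g:\|g-g_0\|\le1/2\}$. Dimensions $q\ge l$ are allowed by the prior only if $l>MK/\log K$. The unit ball of $\mathbb R^q$ has volume at most $(2\pi e/q)^{q/2}$, so $\pi_q(\mathcal B)\le\{e/(\sigma^2q)\}^{q/2}$. Take $M=8C_0+1$. Since $L\le1$,
$$
\sum_{l\le q\le Q}\int_{\mathcal B}L\,d\pi_q\le\exp\{-(\tfrac12-o(1))MK\}\le e^{-4C_0K}.\tag{B.6}
$$

*Step 6: dimensions $q<l$.* Let $u=\Pi\omega_i$. Then $|u|\le\sqrt2$, and
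$$
\langle u,\omega_i\rangle=\Big\{\frac{\sin(\pi r_i/k_i)}{\pi r_i/k_i}\Big\}^2\ge\frac12 .
$$
The function $u$ is unchanged by the reflection, so it is orthogonal to every $\psi_j$. As a function of $w_1$ with period one, its Fourier frequencies are congruent to $\pm r_i$ modulo $k_i$. So it is also orthogonal to $1$, to $\chi_{i'}$ for $i'\le i$, and to $\omega_{i'}$ for $i'<i$.

Let $g\in\mathcal B\cap\mathcal H_{l-1}$. The coefficient of $\omega_i$ in $T(g_0-g)$ is
$$
c_0t_i\nu_l\,\big(1+\langle g_0-g,z_i\rangle\big)\ge c_0t_i\nu_l/2 .
$$
The components along $\chi_{i'}$ and $\omega_{i'}$ with $i'>i$ have total norm $O(n^{-1/2})$, by (B.2). Using (B.1),
$$
\sqrt n\,\langle u,T(g_0-g)\rangle\ge\tfrac14c_0B(c_MK)^{1/2}-C.
$$

The left side is the mean of
$$
\mathcal S(g)=n^{-1/2}\sum_{j\le n}u(W_j)\{Y_j-g(X_j)\}.
$$
Summing variances over the basis shows that $\mathcal S(g)-E\mathcal S(g)$ is $O_p(l^{1/2})=o_p(K^{1/2})$, uniformly over $g\in\mathcal H_{l-1}$ with $\|g\|\le1$. Because $u$ is constant on cells, $|\mathcal S(g)|\le\sqrt2\,|y-Ag|$.

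Choose $B$ so that $c_0^2B^2c_M/32>10C_0$. With probability tending to one, $|y-Ag|^2\ge10C_0K$ on all of $\mathcal B\cap\mathcal H_{l-1}$. On that event,
$$
\sum_{q<l}\int_{\mathcal B}L\,d\pi_q\le l\,e^{-5C_0K}\le e^{-4C_0K}.\tag{B.7}
$$

By (B.5)–(B.7), $P(\mathcal B\mid\text{data})\le2e^{-C_0K}$ with probability at least $1/2$, for all large $i$. $\square$

## Appendix C: Proofs of the corollaries

Corollary 3.1 follows by substitution in (3.1). In the mild case, $\sum_{j\le Q}\tau_j^{-1}\asymp Q^{2a+1}$. In the severe case with $\theta<\infty$, the two terms are $n^{\theta-2\beta+o(1)}$ and $n^{1-d\beta-\theta+o(1)}$. With $\theta=\infty$, the second term tends to zero.

For Corollary 3.2, the hypothesis reads $K^{1+\kappa}\ge cn(\log n)^\kappa$. Take $q_n=\lceil\delta_nK/\log n\rceil$. By Lemma A.1,
$$
n\tau_{q_n+1}\eta_{q_n}^2/K\le C\delta_n^{-\kappa}\eta_{q_n}^2,
$$
so (B) holds if $\delta_n\to0$ slowly enough.

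For the converse statements, note that $Q\ge K/\log K$ makes the first term of (3.1) diverge for every mild $\tau$. If $d\ge2$ and $K=O(n^b)$ with $b<1/2$, take $\eta_j=j^{-v}$ and choose $a>1/2$ and $v>0$ with $b(1+2a+2v)<1$. Then the second term diverges too.

Finally let $d=1$ and $\liminf K^3/\{n(\log n)^2\}=0$, and take $a=1$. Then $n\tau_{Q^*+1}/K$ is unbounded. Choose $n_i$ at which it exceeds $4^i$, with $Q^*_{n_{i+1}}\ge2Q^*_{n_i}$. Put $\eta_j=2^{-i}$ for $Q^*_{n_{i-1}}<j\le Q^*_{n_i}$, where $Q^*_{n_0}=0$. Then $\eta_j\le2\eta_{2j}$ and (3.1) fails, so Theorem 3.2 gives a law at which the posterior is inconsistent. $\square$
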